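\documentclass{article}
\usepackage{amsmath,amssymb}
\def\sec#1{\vskip 4mm\noindent{\bf #1}\par\nobreak\vskip 1mm}
\def\head#1{\par\medskip\noindent{\bf #1}}
\def\pf{\par\noindent\textit{Proof.} }
\def\HS{\mathrm{HS}}
\def\op{\mathrm{op}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\one{\mathbf{1}}
\def\ip#1{\langle #1\rangle}

\begin{document}

\begin{center}
{\large\bf Exact minimax rates for testing a density and estimating its integrated square under $\rho$-mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.}
We determine, up to constants, the minimax rates for estimating $\int f^2$ and for testing uniformity in $L^2$ from a stationary sample whose maximal correlations satisfy $\rho(k)\le r(k)$. The density $f$ is bounded and lies in a Sobolev ball of smoothness $s>0$ on the $d$-dimensional torus. The envelope $r$ is a power $k^{-a}$, or a slowly and regularly decreasing sequence with $\sum_j r(2^j)<\infty$. Although $f$ itself can be estimated in $L^2$ at the i.i.d.\ rate, both problems can be polynomially harder than for independent data. Under a logarithmic envelope, $\int f^2$ is estimable at rate $n^{-1/2}$ if and only if $s\ge d/2$, instead of $s\ge d/4$. Under a power envelope, the i.i.d.\ rates hold for every $s$ if and only if $a\ge3/2$, so summable mixing coefficients are not enough. The upper bounds follow from a sharp moment inequality for inner products of Hilbert-valued sums. The lower bounds follow from a $\rho$-mixing sequence that imitates sampling without replacement.

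\smallskip\noindent{\bf Keywords:} Kernel density estimator; maximal correlation; quadratic functional; goodness of fit; minimax rate

\noindent{\bf Mathematics Subject Classification:} Primary 62G07, 62G10; Secondary 60E15, 60G10.}

\sec{1.\quad Introduction}

Let $X_1,\dots,X_n$ be observations with a common $d$-dimensional density $f$. The kernel density estimator (KDE) with kernel $K$ and bandwidth $h$ is
\[
f_{n,K}(x)=\frac1{nh^d}\sum_{t=1}^nK\Big(\frac{X_t-x}{h}\Big).\tag{1.1}
\]
For independent data, Bickel and Rosenblatt [2] and Hall [10] showed that $\int(f_{n,K}-Ef_{n,K})^2$ fluctuates on a scale smaller than its mean by the factor $h^{d/2}$. This makes inference about $f$ more precise than estimation of $f$. A density of smoothness $s$ is estimated in $L^2$ at rate $n^{-s/(2s+d)}$, but it can be tested at rate $n^{-2s/(4s+d)}$, and $\int f^2$ can be estimated at rate $n^{-1/2}+n^{-4s/(4s+d)}$. These rates go back to Ingster [12], Bickel and Ritov [1], Birg\'e and Massart [3] and Laurent [15].

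For dependent data, the aim has mostly been to find conditions under which the independent theory persists. Takahata and Yoshihara [19] and Tenreiro [20] proved central limit theorems for the integrated square error. K\"allberg and Seleznjev [13] estimated quadratic functionals of $m$-dependent samples, and Duchemin, De Castro and Lacour [8] obtained separation rates for Markov chains. For the underlying degenerate $U$-statistics see Yoshihara [22], Eagleson [9], Dehling and Wendler [6] and Leucht [16]. In the other direction, Claeskens and Hall [5] found that, for functions of long-memory Gaussian processes, dependence affects the realized error of a KDE before it affects the risk. We work with the following condition of Kolmogorov and Rozanov [14].

\head{Definition.} \textit{The maximal correlation of two $\sigma$-fields is the supremum of $|\mathrm{Corr}(F,G)|$ over square-integrable $F$ measurable for the first and $G$ measurable for the second. For a sequence $(X_t)_{t\in\mathbb Z}$, let $\rho(k)$ be the supremum over $u$ of the maximal correlation of $\sigma(X_t,t\le u)$ and $\sigma(X_t,t\ge u+k)$. The sequence is $\rho$-mixing if $\rho(k)\to0$.}

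\medskip
Zhao and Lin [23] studied (1.1) under Ibragimov's condition $\sum_j\rho(2^j)<\infty$ and variants of it, with no hypothesis on joint densities. They asked whether the rates that are optimal for i.i.d.\ data remain attainable. For the $L^2$ risk of the KDE they do, by the variance bound of Ibragimov [11]. We answer the same question for testing and for $\int f^2$, where the answer is different.

Suppose that $\rho(k)\le r(k)$, where $r$ satisfies one of the conditions (R1), (R2) of Section 2. The effect of dependence is measured by a sequence $\tau(n)$, whose order in the main cases is as follows.
\[
\begin{array}{l|l}
\text{order of }r(k)&\text{order of }\tau(n)\\ \hline
(\log k)^{-a},\ a>1&(\log n)^{-a}\\
k^{-a},\ 0<a<1/2&n^{-a}\\
k^{-1/2}&n^{-1/2}\log n\\
k^{-a},\ 1/2<a\le3/2&n^{-(2a+1)/4}
\end{array}
\]
Our main result is that, for bounded densities in a periodic Sobolev ball, the minimax separation rate for testing uniformity is
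\[
\varepsilon_n=n^{-2s/(4s+d)}+\big(\tau(n)/n\big)^{s/(2s+d)},\tag{1.2}
\]
and the minimax rate for estimating $\int f^2$ is $n^{-1/2}+\varepsilon_n^2$. The upper and lower bounds agree up to constants. We know of no earlier lower bound for these problems that reflects the $\rho$-mixing rate.

Two tools are needed. Maximal correlation does not allow distant blocks to be coupled with independent ones, and a direct use of the definition gives only $r(n)^{1/2}$ in place of $\tau(n)$. The first tool is a moment inequality that reaches $\tau(n)$ by subdividing two blocks simultaneously. The second is a sequence with $\rho\le r$ that samples a population of size of order $n/\tau(n)$ and, with high probability, repeats no member in $n$ draws. Such a sample cannot distinguish a distribution from the empirical distribution of the population.

Section 2 lists the assumptions. Section 3 proves the moment inequality and applies it to the KDE. Section 4 contains the construction, and Section 5 the minimax theorems, including one for finite alphabets. Three standard lemmas are collected in the Appendix. No result of [23] is used in the proofs.

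\sec{2.\quad Notation and assumptions}

Let $H$ be a real separable Hilbert space with norm $|\cdot|$, and write $\|Y\|_p=(E|Y|^p)^{1/p}$. The operator $x\otimes y$ maps $z$ to $\ip{y,z}x$. The operator and Hilbert--Schmidt norms are $|\cdot|_\op$ and $|\cdot|_\HS$. For random operators, $\ip{\cdot,\cdot}$ and $\|\cdot\|_2$ refer to the Hilbert--Schmidt structure. We often use Schur's test: if all absolute row and column sums of a matrix are at most $x$, then so is its operator norm.

Intervals are intervals of integers. Two intervals of length $n$ are \textit{separated} if at least $n$ integers lie between them. A \textit{dyadic} number is one of $1,2,4,\dots$. The letters $C,c$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. Stationary means strictly stationary.

The envelope $r:\{1,2,\dots\}\to(0,1]$ is nonincreasing and satisfies one of two conditions.

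\smallskip\noindent
(R1) $\sum_jr(2^j)<\infty$, and there are $\gamma<1/2$ and $c_0>0$ such that $r(n)\ge c_0(k/n)^\gamma r(k)$ for $k\le n$. In this case $\tau(n)=r(n)$.

\smallskip\noindent
(R2) $r(k)=\min(1,c_0k^{-a})$ with $c_0>0$ and $1/2\le a\le3/2$. In this case $\tau(n)=n^{-1/2}\log(en)$ if $a=1/2$, and $\tau(n)=n^{-(2a+1)/4}$ if $a>1/2$.

\smallskip\noindent
In Section 5 we fix $d\ge1$, $s>0$ and $L>0$ and impose a condition on the density.

\smallskip\noindent
(C) $f$ is a density on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $f\le2$ and $\sum_{j\in\mathbb Z^d}|j|^{2s}|\hat f(j)|^2\le L^2$.

\smallskip\noindent
We denote by $\mathcal P$ the set of laws of stationary sequences with $\rho(k)\le r(k)$ for all $k\ge1$ and with marginal density satisfying (C).

\head{Remark 1.} Condition (R1) covers the first two rows of the table. At $a=3/2$ we have $\tau(n)=1/n$, and (1.2) is the i.i.d.\ rate. For a faster envelope the class lies between the i.i.d.\ class and a class with $a=3/2$, so its rates are also the i.i.d.\ ones. Thus all powers $a>0$ are covered.

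\sec{3.\quad A moment inequality and the integrated square error of KDEs}

For a sequence $(\xi_t)$ in $H$, write $S_I=\sum_{t\in I}\xi_t$. If the $\xi_t$ are i.i.d.\ and centered with covariance operator $\Sigma$, then $\|\ip{S_I,S_J}\|_2=n|\Sigma|_\HS$ for disjoint intervals of length $n$. The next theorem shows what dependence adds. Put $\tau^*(n)=r(n)$ under (R1). Under (R2), put $\tau^*(n)=n^{-1/2}\log^2(en)$ if $a=1/2$ and $\tau^*(n)=n^{-1/2}$ if $a>1/2$.

\head{Theorem 3.1.} \textit{Assume (R1) or (R2). Let $(\xi_t)$ be a centered $H$-valued sequence, not necessarily stationary, with $\rho\le r$. Suppose that $\|\xi_t\|_4\le b$ and $E\,\xi_t\otimes\xi_t\preceq\Sigma$ for all $t$. Then, for separated intervals $I,J$ of length $n$,
\begin{align}
\|\ip{S_I,S_J}\|_2&\le Cn\big(|\Sigma|_\HS+\tau(n)b^2\big),\tag{3.1}\\
\big(\Var|S_I|^2\big)^{1/2}&\le Cn\big(|\Sigma|_\HS+\tau^*(n)b^2\big),\tag{3.2}
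\end{align}
where $C$ depends only on $r$.}

\pf Normalize $b=1$ and put $\kappa=|\Sigma|_\HS$. The hypotheses persist when some $\xi_t$ are replaced by $0$. We may therefore assume that $n$ is dyadic: for (3.1), cover each of $I,J$ by two intervals of dyadic length in $(n/2,n]$, extending away from the gap, and for (3.2), enlarge $I$. In this proof $k,\ell,m,n$ are dyadic, also when they are summation indices.

Let $I$ precede $J$. For $k\le n$, cut $I$ into $M=n/k$ consecutive \textit{$k$-blocks} $A_1,\dots,A_M$, and cut $J$ into $B_1,\dots,B_M$. Define $U_I:\mathbb R^M\to H$ by $U_Ie_i=k^{-1/2}S_{A_i}$, and define $U_J$ likewise. Set
\[
v(k)^2=n^{-2}\sum_{i,j}E\ip{S_{A_i},S_{B_j}}^2=M^{-2}E|U_I^*U_J|_\HS^2 .
\]
Let $V(n)$ be the supremum of $v(k)$ over $k\le n$ and over all separated pairs of length $n$, and put
\[
W(n)=n^{-1/2}\Big(1+\sum_{\ell<n}\ell^{1/2}V(\ell)\Big).
\]
Lemma A.2, applied to $\xi_t$ and to $\ip{\xi_t,x}$, gives for every $k$-block $A$
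\[
\|S_A\|_4\le Ck^{1/2},\qquad E\,S_A\otimes S_A\preceq Ck\Sigma.\tag{3.3}
\]
In particular $V(n)$ is finite. We shall prove that $V(n)\le C(\kappa+\tau(n))$, which contains (3.1).

\textit{Step 1. Small blocks.} By (3.3), $|E\,U_IU_I^*|_\HS\le CM\kappa$. By Lemma A.2 in the space of Hilbert--Schmidt operators, $\|U_IU_I^*-E\,U_IU_I^*\|_2\le CM^{1/2}$. The same holds for $J$. Since $|U_I^*U_J|_\HS^2=\ip{U_IU_I^*,U_JU_J^*}$, Lemma A.1 gives
\[
v(k)^2\le C\big(\kappa^2+r(n)k/n\big).\tag{3.4}
\]

\textit{Step 2. The Gram matrix.} Call two $k$-blocks \textit{neighbours} if they are equal or adjacent. Call them \textit{cousins} if they are not neighbours but the $2k$-blocks containing them are. Cousins are separated, and their indices differ by $2$ or $3$. Every pair of $k$-blocks of $I$ that are not neighbours lies in exactly one pair of cousins, of some length $\ell$ with $k\le\ell<n$.

Apply this last fact to the $1$-blocks of an interval $A$ of length $k\le n$. It expresses $|S_A|^2$ as the sum of $\ip{\xi_t,\xi_u}$ over $|t-u|\le1$, plus the sum of $\ip{S_{A'},S_{A''}}$ over cousins of all lengths $\ell<k$. By Lemma A.2, the first sum has standard deviation at most $Ck^{1/2}$. The cousins of length $\ell$ contribute at most $C(k/\ell)^{1/2}\ell V(\ell)$. Hence
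\[
\big(\Var|S_A|^2\big)^{1/2}\le C(kn)^{1/2}W(n).\tag{3.5}
\]

Let $G=U_I^*U_I$, and let $G_0$ be the expectation of the tridiagonal part of $G$. By (3.3), $|G_0|_\op\le\lambda^2$ for a constant $\lambda$ depending only on $r$. By (3.5) and polarization, each tridiagonal entry of $G$ has variance at most $CMW(n)^2$. Grouping the remaining entries by pairs of cousins, we obtain
\[
E|G-G_0|_\HS^2\le CM^2W(n)^2+C\sum_{k\le\ell<n}\frac n\ell\Big(\frac\ell k\Big)^2V(\ell)^2\le CM^2W(n)^2.
\]
Let $\sigma_i^2$ be the eigenvalues of $G$. In an eigenbasis of $G$, the diagonal entries of $G-G_0$ are at least $\sigma_i^2-\lambda^2$. Therefore
\[
E\sum_i(\sigma_i^2-\lambda^2)_+^2\le CM^2W(n)^2.\tag{3.6}
\]

\textit{Step 3. One scale.} Let $\Pi$ be a deterministic symmetric $M\times M$ matrix with $|\Pi|_\op\le7$. Let $Q=\sum S_{B_j}\otimes S_{B_i}$, where the sum runs over some set of pairs of cousins with $i<j$. We claim that
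\[
\frac k{n^2}\big|E\ip{U_I\Pi U_I^*,Q}\big|\le Cr(k)\Big(\frac kn\Big)^{1/2}V(n)+CW(n)\Big(r(k)\kappa+r(n)\Big(\frac kn\Big)^{1/2}\Big).\tag{3.7}
\]
Write $U_I=U'+U''$, where $U'$ is obtained by replacing each singular value $\sigma_i$ with $\min(\sigma_i,\lambda)$.

The vector $U'\Pi U_I^*S_{B_i}$ is determined by the variables up to the end of $B_i$. The vector $S_{B_j}$ is centered, and $B_j$ starts more than $k$ steps later. By Lemma A.1, (3.3) and the Cauchy--Schwarz inequality,
\[
|E\ip{U'\Pi U_I^*,Q}|\le Cr(k)k^{1/2}\sum_i\|U_I^*S_{B_i}\|_2\le Cr(k)kM^{3/2}v(k).
\]
This gives the first term of (3.7).

Next put $T=U''\Pi U_I^*=U''\Pi(U')^*+U''\Pi(U'')^*$. Then
\[
|T|_\HS\le7\lambda\Big(\sum_i(\sigma_i-\lambda)_+^2\Big)^{1/2}+7\Big(\sum_i(\sigma_i-\lambda)_+^4\Big)^{1/2}
\le14\Big(\sum_i(\sigma_i^2-\lambda^2)_+^2\Big)^{1/2},
\]
so $\|T\|_2\le CMW(n)$ by (3.6). For cousins $B_i,B_j$ we have
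\[
|E\ip{S_{B_i},x}\ip{S_{B_j},y}|\le Cr(k)k\,|\Sigma^{1/2}x|\,|\Sigma^{1/2}y|.
\]
Thus $E\,S_{B_j}\otimes S_{B_i}=\Sigma^{1/2}O\Sigma^{1/2}$ with $|O|_\op\le Cr(k)k$, and its Hilbert--Schmidt norm is at most $Cr(k)k\kappa$. It follows that $|EQ|_\HS\le Cr(k)kM\kappa$. Lemma A.2 gives $\|Q-EQ\|_2\le CkM^{1/2}$. Since $T$ depends only on $I$ and $Q$ only on $J$, Lemma A.1 yields
\[
|E\ip{T,Q}|\le CMW(n)\big(r(k)kM\kappa+r(n)kM^{1/2}\big).
\]
This proves (3.7). By time reversal, (3.7) also holds with the roles of $I$ and $J$ exchanged.

\textit{Step 4. Summing over scales.} Fix $m<\ell\le n$. For $k\le\ell$, let $R_I(k)$ be the sum of $S_A\otimes S_{A'}$ over ordered pairs of neighbouring $k$-blocks that lie in the same $\ell$-block of $I$. Define $R_J(k)$ likewise. Then $n^2v(\ell)^2=E\ip{R_I(\ell),R_J(\ell)}$, and
\begin{align*}
\ip{R_I(\ell),R_J(\ell)}=\ip{R_I(m),R_J(m)}
&+\sum_{m\le k<\ell}\ip{R_I(2k),R_J(2k)-R_J(k)}\\
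&+\sum_{m\le k<\ell}\ip{R_I(2k)-R_I(k),R_J(k)}.
\end{align*}
At scale $k$, both $R_I(k)$ and $R_I(2k)$ have the form $kU_I\Pi U_I^*$. Here $\Pi$ is a symmetric $0$--$1$ matrix vanishing for $|i-j|>3$, so $|\Pi|_\op\le7$. Moreover $R_J(2k)-R_J(k)=Q+Q^*$ with $Q$ as in Step 3. The same statements hold with $I,J$ exchanged.

The first term on the right therefore has expectation at most $49n^2v(m)^2$, and (3.7) applies to all the others. For $\ell\le m$ we use (3.4) directly. We obtain, for every $m\le n$,
\[
V(n)^2\le C\Big[\kappa^2+\frac{r(n)m}n+V(n)\sum_{m\le k<n}r(k)\Big(\frac kn\Big)^{1/2}+W(n)\Big(\kappa\sum_{k\ge m}r(k)+r(n)\Big)\Big].
\]
Take $m=1$ under (R1). Under (R2), take the least dyadic $m\ge n^{1/2}$. In both cases $r(n)m/n\le C\tau(n)^2$ and $\sum_{m\le k<n}r(k)(k/n)^{1/2}\le C\tau(n)$. Absorbing the term linear in $V(n)$ gives
\[
V(n)^2\le C(\kappa+\tau(n))^2+CW(n)\Big(\kappa\sum_{k\ge m}r(k)+r(n)\Big).\tag{3.8}
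\]

\textit{Step 5. Induction.} Suppose that $V(\ell)\le C_1(\kappa+\tau(\ell))$ for all $\ell<n$, where $C_1\ge1$. Summation gives
\[
W(n)\le CC_1(\kappa+\tau^*(n)).\tag{3.9}
\]
Under (R1), the last term of (3.8) is then at most $CC_1(\kappa+r(n))^2$. Under (R2), it is at most
\[
CC_1(\kappa+\tau^*(n))(\kappa n^{-a/2}+n^{-a})\le CC_1(\kappa+\tau(n))^2,
\]
because $n^{-a}\le\tau(n)$, $\tau^*(n)n^{-a/2}\le C\tau(n)$ and $\tau^*(n)n^{-a}=\tau(n)^2$. Thus $V(n)^2\le C_2C_1(\kappa+\tau(n))^2$, with $C_2$ independent of $C_1$ and $n$. The choice $C_1=\max(1,C_2)$ closes the induction and proves (3.1). Finally, (3.2) follows from (3.5) and (3.9). \hfill$\square$

\medskip
The application to the KDE needs no assumption on joint densities.

\head{Theorem 3.2.} \textit{Assume (R1) or (R2). Let $(X_t)$ be stationary in $\mathbb R^d$ with $\rho\le r$ and with a bounded density $f$, and let $K\in L^1\cap L^2$. Then, for all $n$ and $h$,
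\[
\Big(\Var\int(f_{n,K}-Ef_{n,K})^2\Big)^{1/2}\le\frac C{nh^d}\big(h^{d/2}+\tau^*(n)\big),
\]
where $C$ depends only on $r$, $K$ and $\sup f$. In particular, if $\rho(k)=O(k^{-a})$ for some $a>1/2$, the i.i.d.\ bound $O(n^{-1}h^{-d/2})$ holds whenever $nh^d\ge1$.}

\pf Take $H=L^2(\mathbb R^d)$, $\phi(x)=h^{-d}K((x-\cdot)/h)$ and $\xi_t=\phi(X_t)-E\phi(X_t)$. We may take $b^2=4h^{-d}\|K\|_{L^2}^2$ and $\Sigma=E\,\phi(X_1)\otimes\phi(X_1)$. If $X'$ is an independent copy of $X_1$, Young's inequality gives
\[
|\Sigma|_\HS^2=E\ip{\phi(X_1),\phi(X')}^2\le h^{-d}\|K\|_{L^1}^2\|K\|_{L^2}^2\sup f.
\]
Now apply (3.2). \hfill$\square$

\sec{4.\quad Mixing samples without repetitions}

Independent draws from a population of size $N$ begin to repeat after about $N^{1/2}$ steps. We show that draws with $\rho\le r$ can avoid repetition until $n/\tau(n)$ is of order $N$. The value $0$ below stands for a blank draw.

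\head{Theorem 4.1.} \textit{Assume (R1) or (R2), and let $0<\delta<1$. There are $C_\delta$ and $n_0$, depending only on $r$ and $\delta$, with the following property. For $n\ge n_0$ and every integer $N\ge C_\delta n/\tau(n)$, there is a stationary sequence $(Y_t)$ in $\{0,1,\dots,N\}$ such that:}

(i) \textit{$\rho(k)\le r(k)$ for all $k\ge1$;}

(ii) \textit{$P(Y_t=j)=\pi_N/N$ for $1\le j\le N$, where $\pi_N=(1-1/N)^{N-1}\ge1/e$;}

(iii) \textit{with probability at least $1-\delta$, no nonzero value occurs twice among $Y_1,\dots,Y_n$.}

\smallskip
\pf Put $q=1/N=\theta\tau(n)/n$, so that $\theta\le1/C_\delta\le1$. Constants $C$ may depend on $r$ and $\delta$ but not on $\theta$, and $n$ is large. We construct $N$ clocks, each of which rings at any given time with probability $q$. We set $Y_t=j$ if clock $j$ is the only one ringing at time $t$, and $Y_t=0$ if there is no such clock.

Under (R1), a clock will simply stay silent for $n$ steps after ringing. This creates a negative correlation of order $nq$, which is too large under (R2). There we cancel it by rare bursts of repetitions, shared by all the clocks.

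\textit{Step 1. One clock.} Let $\beta(s,t)\ge0$ be a deterministic array on $\mathbb Z^2$ that vanishes unless $0<t-s\le n$. Suppose that its row sums $\alpha_s$ and column sums $\alpha_t'$ are at most $\eta$, and that $\eta,nq\le1/4$.

The \textit{state} of the clock at time $t$ is the time of its last ring in $[t-n,t-1]$, or $*$ if there is none. For $s\in[t-n,t-1]$ put
\[
\mu_t(s)=q\Big(1-\sum_{u<t}\beta(s,u)\Big),\qquad\mu_t(*)=1-\sum_{s=t-n}^{t-1}\mu_t(s)\in[1-nq,1].
\]
In state $s$, the clock rings at time $t$ with probability $q\beta(s,t)/\mu_t(s)$. In state $*$, it rings with probability $q(1-\alpha_t')/\mu_t(*)\le2q$. If the state at time $t$ has law $\mu_t$, a ring has probability $q\alpha'_t+q(1-\alpha'_t)=q$, and the next state has law $\mu_{t+1}$. Hence there is a two-sided Markov chain with these transitions and marginals.

Let $p(s,t)$ be the probability, given a ring at $s$, that the next ring is at $t$. Multiplying the transition probabilities shows that $p(s,t)\le\beta(s,t)+2q$ and
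\[
p(s,t)=\begin{cases}\beta(s,t),&0<t-s\le n,\\ q\big(1+O(\alpha_s+\alpha_t'+nq)\big),&n<t-s\le3n.\end{cases}\tag{4.1}
\]

Fix $k\ge1$. The \textit{past} consists of the rings at times $\le0$, and the \textit{future} of those at times $\ge k$. Let $T_-$ be the last ring in $[1-n,0]$ and $T_+$ the first ring in $[k,k+n-1]$, each equal to $*$ if there is none. For $s$ and $t$ in these two intervals,
\[
P(T_-=s)=q\Big(1-\sum_{u\le0}\beta(s,u)\Big),\qquad P(T_+=t)=q\Big(1-\sum_{u\ge k}\beta(u,t)\Big).\tag{4.2}
\]
With the same indices, define the $n\times n$ matrix
\[
\Gamma(s,t)=q^{-1}\big[P(T_-=s,T_+=t)-P(T_-=s)P(T_+=t)\big].
\]
We need three facts.

(F1) \textit{The law of the past depends only on the restriction of $\beta$ to $(-\infty,0]^2$, and that of the future only on its restriction to $[k,\infty)^2$. For square-integrable functions $F$ of the past and $G$ of the future,
\[
\Cov(F,G)=\ip{\Phi_-F,\Gamma\Phi_+G}.
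\]
Here $\Phi_-$ and $\Phi_+$ are linear maps into $\mathbb R^n$ of norm at most $2$, determined by the law of the past and of the future respectively.}

The assertion about the law of the past is immediate. The law of $T_+$ is given by (4.2). If $T_+=t$, the chain restarts in state $t$ at time $t+1$. If $T_+=*$, it restarts in state $*$ at time $k+n$. After the restart, state $*$ occurs only at times $\ge k+n$, so every transition uses only entries $\beta(s,u)$ with $s\ge k$. This proves the assertion about the future. It also shows that past, $T_-$, $T_+$, future form a Markov chain. The covariance formula therefore holds with
\[
(\Phi_-F)(s)=q^{1/2}\big[E(F\mid T_-=s)-E(F\mid T_-=*)\big]
\]
and the analogous $\Phi_+$. The norm bounds follow because the values other than $*$ have probability at least $3q/4$, the value $*$ has probability at least $3/4$, and $nq\le1/4$.

(F2) \textit{Suppose that $k\le n$ and that $\beta(s,t)=0$ for $t-s<k$. Then $\Gamma(s,t)=\beta(s,t)-q\one\{t-s\le n\}+\mathcal E(s,t)$, where
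\[
|\mathcal E(s,t)|\le Cq(\alpha_s+\alpha_t'+nq)+\sum_{0<x<k}(\beta(s,x)+2q)(\beta(x,t)+2q).\tag{4.3}
\]
In particular, $|\Gamma|_\op\le C(\eta+nq)$.}

Indeed, there is at most one ring in $(0,k)$, so
\[
P(T_-=s,T_+=t)=q\Big[p(s,t)+\sum_{0<x<k}p(s,x)p(x,t)\Big].
\]
Now use (4.1), (4.2) and Schur's test.

(F3) \textit{For every $k$, the maximal correlation of past and future is at most $(C(\eta+nq))^{\lceil k/n\rceil}$.}

For $k=1$ this follows from (F1) and (F2), and it holds at any time origin. The state at time $t+n$ is a function of the rings in $[t,t+n-1]$. Consider the Markov chain formed by the past, the states at times $1+jn\le k$ with $j\ge1$, and the future. Each of its $\lceil k/n\rceil$ links has maximal correlation at most $C(\eta+nq)$, and Lemma A.3 applies.

\textit{Step 2. The case (R1).} Take $\beta=0$ and $N$ independent clocks. Then $(Y_t)$ is stationary, (ii) holds, and no clock rings twice in $[1,n]$. By (F3) and Lemma A.3, $\rho(k)\le(C\theta r(n))^j$ with $j=\lceil k/n\rceil$. Since $r(k)\ge r(jn)\ge c_0j^{-1/2}r(n)$, (i) holds for small $\theta$.

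\textit{Step 3. A random array for (R2).} If $a>1/2$, put $m_0=\lceil n^{1/2}\rceil$ and $m_1=2m_0$. If $a=1/2$, put $m_0=\lceil n^{2/3}\rceil$ and $m_1=\lceil n^{3/4}\rceil$. Below, $m$ runs over the dyadic numbers in $[m_0,m_1]$. In both cases $\sum_mm^{1/2-a}\asymp n^{1/2}\tau(n)$. Put $\nu=\delta/n^2$. Choose weights $g_m$ proportional to $m^{-a-1/2}$ with $\nu\sum_mmg_m=q$, and let $g=\sum_mg_m$. Direct substitution gives, for some $\epsilon=\epsilon(a)>0$,
\[
g_m\le C\theta m^{-a}(n/m)^{1/2},\qquad g+nq\le Cn^{-2\epsilon},\tag{4.4}
\]
\[
g^2m_1/n+(nq)^2+qm_1\le C\theta n^{-a}.\tag{4.5}
\]
The bound on $qm_1$ is where $a\le3/2$ is needed.

Let $\omega$ be a Poisson process on $\{(u,w)\in\mathbb Z^2:m_1<w-u\le n\}$ with intensity $\nu$ at each pair. Its points, counted with multiplicity, are called \textit{bursts}. A burst $(u,w)$ \textit{lies in} $[s,t]$ if $s\le u<w\le t$. Define
\begin{align*}
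\beta_{u,w}(s,t)&=\one\{t-s\le n\}\sum_m\frac{g_m}m\one\{u-m<s\le u,\ w\le t<w+m\},\\
\beta^0&=\sum_{(u,w)\in\omega}\beta_{u,w},\\
\beta(s,t)&=\beta^0(s,t)\,\one\{\text{at most $\log^2n$ bursts lie in }[s,t]\}.
\end{align*}
The entry $\beta(s,t)$ depends only on the bursts lying in $[s,t]$, and it vanishes for $t-s\le m_1$. The intervals $[s,t]$ along a row or column are nested. So at most $\log^2n$ bursts contribute to a row or column of $\beta$, each with sum at most $g$. We may therefore take $\eta=g\log^2n$.

Given $\omega$, let the $N$ clocks be independent, all with the array $\beta$. The construction commutes with shifts, so $(Y_t)$ is stationary, and (ii) holds. With probability at least $1-\delta$, no burst lies in $[1,n]$. In that case $\beta$ vanishes on $[1,n]^2$, and (4.1) gives (iii). It remains to prove (i).

The number of bursts with an endpoint in a given interval of length at most $3m$ is Poisson with mean at most $6m/n$. Its $L^2$ norm is thus at most $C(m/n)^{1/2}$. By (4.4), the row and column sums of $\beta^0$ satisfy
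\[
\Big\|\sum_t\beta^0(s,t)\Big\|_2+\Big\|\sum_s\beta^0(s,t)\Big\|_2\le C\sum_mg_m(m/n)^{1/2}\le C\theta n^{-a/2}.\tag{4.6}
\]
The normalization of the weights gives
\[
0\le E\beta^0(s,t)\le q,\qquad E\beta^0(s,t)=q\quad\text{if }3m_1\le t-s\le n.\tag{4.7}
\]
Also $\Var\,\beta^0(s,t)\le\nu g^2$ and $q\le\nu gm_1$, so
\[
\|\beta^0(s,t)+2q\|_2\le Cg/n.\tag{4.8}
\]

\textit{Step 4. Reduction to tensor powers.} Fix $k\ge1$. Split $\omega$ into three independent parts: $\omega_-$ consists of the bursts with $w\le0$, $\omega_+$ of those with $u\ge k$, and $\omega_0$ of the rest. Let $F$ be a function of the pasts of all the clocks and $G$ a function of their futures, both with variance one. By (F1), the conditional law of $F$ given $\omega$ depends only on $\omega_-$, and that of $G$ only on $\omega_+$. The conditional means are therefore independent, and
\[
\Cov(F,G)=E\,\Cov(F,G\mid\omega).
\]
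With (F3), (4.4) and Lemma A.3, this already gives
\[
\rho(k)\le n^{-\epsilon\lceil k/n\rceil}\qquad(k\ge1).\tag{4.9}
\]

For a finer bound, take the Hoeffding decompositions $F=\sum F_S$ and $G=\sum G_S$ given $\omega$, indexed by sets $S$ of clocks. Lemma A.3 and (F1) give
\[
\Cov(F,G\mid\omega)=\sum_{S\ne\emptyset}\big\langle\Phi_-^{\otimes|S|}F_S,\ \Gamma^{\otimes|S|}\Phi_+^{\otimes|S|}G_S\big\rangle.
\]
On the right, only $\Gamma$ depends on $\omega_0$. Put
\[
\Lambda=\sup_{j\ge1}4^j\big|E(\Gamma^{\otimes j}\mid\omega_-,\omega_+)\big|_\op .
\]
Averaging first over $\omega_0$, we get $|\Cov(F,G)|\le E[\Lambda\,\Var(F\mid\omega)^{1/2}\Var(G\mid\omega)^{1/2}]$. The two conditional variances are independent and have means at most one. The Cauchy--Schwarz inequality yields
\[
\rho(k)\le\|\Lambda\|_2.\tag{4.10}
\]

\textit{Step 5. Estimating $\Lambda$.} Let $k\le m_1$, so that (F2) applies. All matrices are now restricted to $s\in[1-n,0]$ and $t\in[k,k+n-1]$. Write $\beta^0=B+B'$, where $B$ comes from $\omega_0$ and $B'$ from $\omega_-\cup\omega_+$.

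A burst in $\omega_-\cup\omega_+$ contributes at scale $m$ only if $m>k$ and one of its endpoints lies in $[-m,m]$. That contribution has operator norm at most $g_m$. Hence
\[
\big\||B'|_\op\big\|_2\le C\theta z_k,\qquad z_k:=\sum_{m>k}m^{-a}.\tag{4.11}
\]
Note that $z_k\le Ck^{-a}$ and $z_{m_1}=0$.

By (4.6), the first term on the right of (4.3) defines a matrix whose Hilbert--Schmidt norm is, in $L^2$, at most $Cnq(\theta n^{-a/2}+nq)$. For fixed $x$, the vectors $\beta^0(\cdot,x)$ and $\beta^0(x,\cdot)$ are independent, since they use disjoint sets of bursts. By (4.8), each of the $k-1$ rank-one terms in (4.3) therefore has $L^2$ norm at most $Cg^2/n$. With (4.5) we obtain
\[
\big\||\mathcal E|_\op\big\|_2\le C\theta n^{-a}.\tag{4.12}
\]

Let $\chi$ be the indicator that at most $\log^2n$ bursts of $\omega_0$ lie in $[1-n,2n]$, and put
\[
\Gamma_0(s,t)=\chi B(s,t)-q\one\{t-s\le n\}.
\]
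This matrix is independent of $(\omega_-,\omega_+)$. For large $n$, its absolute row and column sums are at most $1/16$, and $|\Gamma|_\op\le1/16$.

The number $\mathcal N$ of all bursts lying in $[1-n,2n]$ is Poisson with bounded mean, so $E(\mathcal N;\mathcal N>\log^2n)\le Cn^{-4}$. When $\mathcal N\le\log^2n$, we have $\Gamma-\Gamma_0=B'+\mathcal E$. Set $y=\theta(z_k+n^{-a})+n^{-2}$. Then (4.11) and (4.12) give $\||\Gamma-\Gamma_0|_\op\|_2\le Cy$. Moreover,
\[
|\Gamma^{\otimes j}-\Gamma_0^{\otimes j}|_\op\le j16^{1-j}|\Gamma-\Gamma_0|_\op .
\]
It remains to bound $E\Gamma_0^{\otimes j}$. For $j=1$, the cancellation (4.7) gives
\[
|E\Gamma_0|_\op\le3qm_1+E|B'|_\op+Cn^{-4}\le Cy.
\]
For $j\ge2$, an absolute row sum of $E\Gamma_0^{\otimes j}$ is at most the expected product of $j$ absolute row sums of $\Gamma_0$. Bound $j-2$ of the factors by $1/16$, and the other two in $L^2$ by (4.5) and (4.6). Columns are treated in the same way. Schur's test gives $|E\Gamma_0^{\otimes j}|_\op\le C16^{2-j}\theta n^{-a}$. Inserting these bounds in (4.10), we find
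\[
\rho(k)\le C\theta(z_k+n^{-a})+Cn^{-2}\qquad(1\le k\le m_1).
\]

Let $j_0=\lceil2/\epsilon\rceil$. Since $\rho$ is nonincreasing and $z_{m_1}=0$, we have $\rho(k)\le C\theta k^{-a}+Cn^{-2}$ for all $k\le j_0n$. For $k>j_0n$, (4.9) gives $\rho(k)\le n^{-2}2^{j_0-\lceil k/n\rceil}$. Both bounds are at most $c_0k^{-a}$ when $\theta$ is small and $n$ is large. This proves (i). \hfill$\square$

\head{Remark 2.} Under (R1), and under (R2) with $a<3/2$, the sequence $\tau(n)$ in (3.1) cannot be replaced by $o(\tau(n))$. To see this, apply Theorem 4.1 with length $3n$, $\delta=1/2$ and $N\asymp n/\tau(n)$. Let $\xi_t=e_{Y_t}-N^{-1}\sum_je_j\in\mathbb R^N$ if $Y_t\ne0$, and $\xi_t=0$ otherwise. Take $I=[1,n]$ and $J=[2n+1,3n]$. If there is no repetition, then $\ip{S_I,S_J}=-n_In_J/N$, where $n_I$ and $n_J$ count the nonblank draws. By Lemma A.2, both counts exceed $n/3$ with probability tending to one. Hence $\|\ip{S_I,S_J}\|_2\ge cn\tau(n)$. On the other hand, $b\le1$ and $n|\Sigma|_\HS\le nN^{-1/2}=o(n\tau(n))$.

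\sec{5.\quad Minimax rates}

The \textit{risk at separation $\varepsilon$} of a test $\psi=\psi(X_1,\dots,X_n)\in[0,1]$ is
\[
\sup_{\mathcal P:\ f=1}E\psi\ +\sup_{\mathcal P:\ \|f-1\|_{L^2}\ge\varepsilon}E(1-\psi).
\]
Recall $\varepsilon_n$ from (1.2). Constants may now depend on $r,s,d$ and $L$.

\head{Theorem 5.1.} \textit{Assume (R1) or (R2), and let $0<\alpha<1$. There are $c_\alpha,C_\alpha>0$ such that, for all large $n$, some test has risk at most $\alpha$ at separation $C_\alpha\varepsilon_n$, and every test has risk at least $1-\alpha$ at separation $c_\alpha\varepsilon_n$. The lower bound remains true if the null hypothesis is reduced to i.i.d.\ uniform observations.}

\pf \textit{Step 1. The upper bound.} Put $h=\varepsilon_n^{1/s}$, and use the Dirichlet kernel without its constant term:
\[
\phi(x)=\sum_{0<|j|\le1/h}e^{2\pi\mathrm ij\cdot(\,\cdot\,-x)}\in L^2(\mathbb T^d).
\]
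Let $I$ and $J$ consist of the first and the last $\ell=\lfloor n/3\rfloor$ indices, and define
\[
T_n=\Big\langle\frac1\ell\sum_{t\in I}\phi(X_t),\ \frac1\ell\sum_{t\in J}\phi(X_t)\Big\rangle.\tag{5.1}
\]
The function $f_h=E\phi(X_1)$ is a Fourier projection of $f-1$. With $\Delta=\|f-1\|_{L^2}$, condition (C) gives $0\le\Delta^2-|f_h|^2\le L^2h^{2s}$. For $\xi_t=\phi(X_t)-f_h$ we have
\[
T_n=|f_h|^2+\ell^{-1}\ip{f_h,S_I+S_J}+\ell^{-2}\ip{S_I,S_J}.
\]
Here $b^2\le Ch^{-d}$. Since $f\le2$, we may take for $\Sigma$ twice the Fourier projection, so $|\Sigma|_\HS\le Ch^{-d/2}$. Lemma A.2 and Theorem 3.1 give
\[
\|T_n-\Delta^2\|_2\le C\Big(h^{2s}+\frac\Delta{\sqrt n}+\frac1{nh^{d/2}}+\frac{\tau(n)}{nh^d}\Big)\le C\Big(\varepsilon_n^2+\frac\Delta{\sqrt n}\Big).\tag{5.2}
\]
Reject when $T_n>C_\alpha^2\varepsilon_n^2/2$. Since $\varepsilon_n\ge n^{-1/2}$, Chebyshev's inequality bounds the risk by $\alpha$ when $C_\alpha$ is large.

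\textit{Step 2. The lower bound due to dependence.} Put $\delta=\alpha/3$ and $N=\lceil C_\delta n/\tau(n)\rceil$, and take $(Y_t)$ from Theorem 4.1. Let $K$ be an infinitely differentiable probability density supported in $(0,1)^d$, and let $K_h=h^{-d}K(\cdot/h)$ with $h=(C_3/N)^{1/(2s+d)}$.

Fix a population $Z=(Z_1,\dots,Z_N)$ of points of $\mathbb T^d$. Set $X_t=Z_{Y_t}+h\zeta_t$ if $Y_t\ne0$, and $X_t=\zeta'_t$ if $Y_t=0$. Here $\zeta_t$ has density $K$, $\zeta_t'$ is uniform, and these variables are independent of each other and of $(Y_t)$. For each fixed $Z$, the sequence $(X_t)$ is stationary, has $\rho\le r$ by Lemma A.3, and has marginal density
\[
f_Z=1+\frac{\pi_N}N\sum_{i=1}^N\big(K_h(\cdot-Z_i)-1\big).
\]

Now draw the $Z_i$ independently and uniformly. Given any $Y_1,\dots,Y_n$ with no repeated nonzero value, the variables $X_1,\dots,X_n$ are exactly i.i.d.\ uniform. Thus the mixture over $Z$ of the laws of the sample is within $\delta$, in total variation, of the i.i.d.\ uniform law.

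We check that $f_Z$ is usually an admissible alternative. First, since $\hat K$ decreases rapidly,
\[
E\sum_j|j|^{2s}|\hat f_Z(j)|^2\le N^{-1}\sum_j|j|^{2s}|\hat K(hj)|^2\le\frac C{Nh^{2s+d}}=\frac C{C_3}.
\]
For large $C_3$, the Sobolev constraint therefore fails with probability at most $\delta$.

Second, Bernstein's inequality gives $P(f_Z(x)>3/2)\le\exp(-cNh^d)$ for each $x$, and $Nh^d$ grows like a positive power of $N$. The Lipschitz constant of $f_Z$ is at most $Ch^{-d-1}$. A union bound over a grid of mesh $ch^{d+1}$ shows that $f_Z\le2$ with probability tending to one.

Third, expand $\|f_Z-1\|_{L^2}^2$ as a double sum over the population. The diagonal part equals $\pi_N^2(h^{-d}\|K\|_{L^2}^2-1)/N$. The remaining terms are centered and are uncorrelated for distinct unordered pairs, so their sum has standard deviation at most $Ch^{-d/2}/N$. With probability tending to one, therefore,
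\[
\|f_Z-1\|_{L^2}^2\ge\frac c{Nh^d}\ge c\big(\tau(n)/n\big)^{2s/(2s+d)}.
\]
It follows that every test has risk at least $1-2\delta-o(1)\ge1-\alpha$ at separation $c(\tau(n)/n)^{s/(2s+d)}$.

\textit{Step 3. The i.i.d.\ lower bound.} This is Ingster's argument [12]. Let $\varphi$ be smooth and supported in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$. Let $1/h=\lceil n^{2/(4s+d)}\rceil$. For independent random signs $\sigma_i$, consider
\[
f_\sigma(x)=1+ch^s\sum_{i\in\{0,\dots,1/h-1\}^d}\sigma_i\varphi(x/h-i).
\]
For small $c$ these densities satisfy (C), and $\|f_\sigma-1\|_{L^2}=ch^s$. The likelihood ratio of the mixture of i.i.d.\ samples has second moment
\[
E\Big(1+c^2h^{2s+d}\sum_i\sigma_i\Big)^n\le\exp(c^4n^2h^{4s+d}/2)\le\exp(c^4/2)
\]
under the uniform law. For small $c$, the total variation distance is thus at most $\alpha$. Steps 2 and 3 together prove the lower bound. \hfill$\square$

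\head{Theorem 5.2.} \textit{Assume (R1) or (R2). For $p=1$ and $p=2$, as $n\to\infty$,
\[
\inf_{\widehat Q}\ \sup_{\mathcal P}\Big\|\widehat Q-\int f^2\Big\|_p\asymp n^{-1/2}+n^{-4s/(4s+d)}+\big(\tau(n)/n\big)^{2s/(2s+d)},
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$.}

\pf We have $\int f^2=1+\Delta^2$ and $\Delta\le1$. By (5.2), the estimator $1+T_n$ attains the rate.

Conversely, any estimator defines the test that rejects when $\widehat Q>1+c_{1/2}^2\varepsilon_n^2/2$. By Theorem 5.1, this test has risk at least $1/2$ at separation $c_{1/2}\varepsilon_n$. Hence $\sup_{\mathcal P}E|\widehat Q-\int f^2|\ge c\varepsilon_n^2$.

Finally, fix a small $u>0$ and consider i.i.d.\ samples from $1+u\cos2\pi x_1$ and from $1+(u+n^{-1/2})\cos2\pi x_1$. Their laws have bounded $\chi^2$ divergence, while the values of $\int f^2$ differ by at least $un^{-1/2}$. This gives the term $n^{-1/2}$. \hfill$\square$

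\head{Remark 3.} Suppose that $r(k)\asymp(\log k)^{-a}$ with $a>1$, a typical case of the condition used in [23]. The testing rate is then $(n\log^an)^{-s/(2s+d)}$, which improves on the estimation rate only by a power of $\log n$. The functional $\int f^2$ is estimable at rate $n^{-1/2}$ exactly when $s\ge d/2$.

For $r(k)=\min(1,c_0k^{-a})$, the i.i.d.\ testing rate holds exactly when
\[
a\ge\frac d{4s+d}\ \ \Big(s>\frac d4\Big),\qquad a>\frac12\ \ \Big(s=\frac d4\Big),\qquad a\ge\frac{3d-4s}{2(4s+d)}\ \ \Big(s<\frac d4\Big).
\]
The last threshold increases to $3/2$ as $s\downarrow0$.

\head{Remark 4.} The loss disappears under absolute regularity, the setting of [19, 22]. Restrict $\mathcal P$ by requiring also that the absolute regularity coefficients be bounded by a given sequence tending to zero, however slowly. The joint law of the two subsamples in (5.1) is then within $o(1)$ of the product law in total variation. Under the product law, (3.3) gives (3.1) with $\tau=0$, so the i.i.d.\ testing rate is attained. This covers $\phi$-mixing with a fixed envelope satisfying $\sum_j\phi^{1/2}(2^j)<\infty$; see [4] for the relations between the coefficients. The comparison of sampling with and without replacement behind Step 2 is classical; see Diaconis and Freedman [7].

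\medskip
We finish with finite alphabets. Consider stationary sequences in $\{1,\dots,D\}$ with $\rho\le r$ and marginal law $p$, and let $u$ be the uniform law. We test $p=u$ against $|p-u|_1\ge\varepsilon$, where $0<\varepsilon\le1$, with the risk defined as before. For i.i.d.\ data, Paninski [17] showed that $n$ must be at least of order $\sqrt D/\varepsilon^2$.

\head{Theorem 5.3.} \textit{Assume (R1) or (R2). There are $c,C>0$, depending only on $r$, such that the following hold.}

(i) \textit{If $n\ge C\sqrt D/\varepsilon^2$ and $n/\tau(n)\ge CD/\varepsilon^2$, some test has risk at most $1/4$.}

(ii) \textit{If $n,D\ge C$, $\varepsilon\le c$ and $n/\tau(n)\le cD/\varepsilon^2$, every test has risk at least $3/4$.}

\smallskip
\pf (i) Use (5.1) with $\phi(x)=e_x-u\in\mathbb R^D$. Put $\Delta=|p-u|$, which is at least $\varepsilon/\sqrt D$ under the alternative. We may take $b=\sqrt2$ and $\Sigma=\mathrm{diag}(p)$, so $|\Sigma|_\op\le|\Sigma|_\HS\le\kappa:=D^{-1/2}+\Delta$. As in (5.2),
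\[
\|T_n-\Delta^2\|_2\le C\big(\Delta(\kappa/n)^{1/2}+\kappa/n+\tau(n)/n\big).
\]
Under either hypothesis, the assumptions make this a small multiple of $\max(\Delta^2,\varepsilon^2/D)$. Reject when $T_n>\varepsilon^2/(2D)$.

(ii) Put $N=\lfloor c_1D/\varepsilon^2\rfloor$, where $c_1$ is a small absolute constant. For $c$ small enough, $N\ge D$ and Theorem 4.1 applies with $\delta=1/8$. Let $Z_1,\dots,Z_N$ be independent uniform symbols, with empirical law $\hat p$. Set $X_t=Z_{Y_t}$, using a fresh uniform symbol at each blank. For fixed $Z$, the marginal law is $p=u+\pi_N(\hat p-u)$. As before, the mixture over $Z$ is within $1/8$ of the i.i.d.\ uniform law.

The second and fourth moments of the binomial law give $E|\hat p-u|_1\ge c_2(D/N)^{1/2}$, with $c_2$ absolute. The Efron--Stein inequality gives $\Var|\hat p-u|_1\le2/N$. For large $D$ and small $c_1$, it follows that $|p-u|_1\ge\varepsilon$ with probability at least $7/8$. The risk is therefore at least $3/4$. \hfill$\square$

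\head{Remark 5.} Fix a small $\varepsilon$ and take $r(k)=\min(1,c_0k^{-a})$. The number of observations needed is then of order $D^{1/(1+a)}$ for $a<1/2$, $(D\log D)^{2/3}$ for $a=1/2$, and $D^{4/(2a+5)}$ for $1/2<a\le3/2$. The square-root law holds exactly when $a\ge3/2$.

\sec{Appendix}

The following lemmas are standard. The scalar case of Lemma A.2 goes back to Ibragimov [11]; see also Shao [18]. Its proof is included because we need a constant that depends only on the envelope. The bound for independent pairs in Lemma A.3 can be found in Witsenhausen [21] and in [4].

\head{Lemma A.1.} \textit{Let $F,G$ be square-integrable $H$-valued variables, measurable for two $\sigma$-fields with maximal correlation $\rho$. Then
\[
|E\ip{F,G}-\ip{EF,EG}|\le\rho\,\|F-EF\|_2\|G-EG\|_2.
\]}
\pf Apply the definition to each coordinate in an orthonormal basis, and sum using the Cauchy--Schwarz inequality. \hfill$\square$

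\head{Lemma A.2.} \textit{Let $r'$ be nonincreasing with $\sum_jr'(2^j)<\infty$, and let $(Y_i)$ be a centered $H$-valued sequence with $\rho\le r'$. For $p=2$ and $p=4$,
\[
\|Y_1+\dots+Y_n\|_p\le Cn^{1/2}\max_{i\le n}\|Y_i\|_p,
\]
where $C$ depends only on $r'$.}

\pf Normalize the maximum to one. Let $a_p(n)$ be the supremum of the $L^p$ norms of sums of at most $n$ consecutive terms. Split a sum of at most $2n$ terms into two sums $F,G$ of at most $n$ terms and a gap of $q=\lceil n^{1/4}\rceil$ terms between them; the later pieces may be short or empty. Lemma A.1 gives
\[
a_2(2n)\le\big(2+2r'(q)\big)^{1/2}a_2(n)+q.
\]
Iterating along the dyadic numbers gives $a_2(n)\le Cn^{1/2}$. Next use $(x+y)^4\le\frac32(x^4+y^4)+22x^2y^2$ and $E|F|^2|G|^2\le a_2(n)^4+r'(q)a_4(n)^4$. They give
\[
a_4(2n)\le\big(3+22r'(q)\big)^{1/4}a_4(n)+Cn^{1/2}.
\]
For large $n$ the coefficient is at most $3.5^{1/4}<\sqrt2$, so $a_4(n)\le Cn^{1/2}$. \hfill$\square$

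\medskip
In Section 3 the lemma is also applied to centered variables $Y_i$ that depend on blocks $i-3,\dots,i+3$ of a sequence with $\rho\le r$. Whatever the block length, we may then take $r'(k)=1$ for $k\le6$ and $r'(k)=r(k-6)$ for $k>6$.

\head{Lemma A.3.} \textit{Let $(x_i,y_i)$, $i\le N$, be independent pairs of random elements. Let $F=\sum_SF_S$ and $G=\sum_SG_S$ be the Hoeffding decompositions of square-integrable functions of $(x_i)$ and of $(y_i)$. Then
\[
\Cov(F,G)=\sum_{S\ne\emptyset}\Big(\bigotimes_{i\in S}\Cov_i\Big)(F_S,G_S),
\]
where $\Cov_i$ is the covariance form of the $i$th pair. In particular, the maximal correlation of $(x_i)$ and $(y_i)$ is at most the largest maximal correlation of a pair. Also, the maximal correlation of the two ends of a finite Markov chain is at most the product of the maximal correlations of its links.}

\pf The component $F_S$ belongs to the tensor product, over $i\in S$, of the spaces of centered functions of $x_i$, and similarly for $G_S$. By independence, $EF_SG_{S'}=0$ for $S\ne S'$. For $S=S'$ the formula holds on product functions and extends by continuity. The bound follows from $\Var F=\sum_{S\ne\emptyset}EF_S^2$ and the Cauchy--Schwarz inequality. For the last assertion, maximal correlation is the norm of conditional expectation on centered functions, and these operators compose along a Markov chain. \hfill$\square$

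\sec{References}
{\footnotesize\parindent0pt\parskip2pt

[1] Bickel, P. J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A 50, 381--393.

[2] Bickel, P. J., and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071--1095.

[3] Birg\'e, L., and Massart, P. (1995). Estimation of integral functionals of a density. Ann. Statist. 23, 11--29.

[4] Bradley, R. C. (2007). Introduction to Strong Mixing Conditions, Vols. 1--3. Kendrick Press.

[5] Claeskens, G., and Hall, P. (2002). Effect of dependence on stochastic measures of accuracy of density estimators. Ann. Statist. 30, 431--454.

[6] Dehling, H., and Wendler, M. (2010). Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data. J. Multivariate Anal. 101, 126--137.

[7] Diaconis, P., and Freedman, D. (1980). Finite exchangeable sequences. Ann. Probab. 8, 745--764.

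[8] Duchemin, Q., De Castro, Y., and Lacour, C. (2021). Three rates of convergence or separation via $U$-statistics in a dependent framework. arXiv:2106.12796.

[9] Eagleson, G. K. (1979). Orthogonal expansions and $U$-statistics. Austral. J. Statist. 21, 221--237.

[10] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. 14, 1--16.

[11] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. Theory Probab. Appl. 20, 135--141.

[12] Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. Theory Probab. Appl. 31, 333--337.

[13] K\"allberg, D., and Seleznjev, O. (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.

[14] Kolmogorov, A. N., and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204--208.

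[15] Laurent, B. (1996). Efficient estimation of integral functionals of a density. Ann. Statist. 24, 659--681.

[16] Leucht, A. (2012). Degenerate $U$- and $V$-statistics under weak dependence: asymptotic theory and bootstrap consistency. Bernoulli 18, 552--585.

[17] Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inform. Theory 54, 4750--4755.

[18] Shao, Q. M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. Ann. Probab. 23, 948--965.

[19] Takahata, H., and Yoshihara, K. (1987). Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences. Yokohama Math. J. 35, 95--111.

[20] Tenreiro, C. (1997). Loi asymptotique des erreurs quadratiques int\'egr\'ees des estimateurs \`a noyau de la densit\'e et de la r\'egression sous des conditions de d\'ependance. Portugal. Math. 54, fasc. 2.

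[21] Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28, 100--113.

[22] Yoshihara, K. (1976). Limiting behavior of $U$-statistics for stationary, absolutely regular processes. Z. Wahrsch. verw. Gebiete 35, 237--252.

[23] Zhao, Y., and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882.

}
\end{document}
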